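# Matching Bounds on the Domain of Dynamical Validity for Lyapunov–Schmidt Reduction in Cooperative Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov–Schmidt reduction replaces a network near a simple bifurcation by one scalar equation. Existing estimates certify a neighbourhood on which this equation detects the equilibria. For directed networks, they leave open whether it also accounts for the dynamics, and how far such a description can extend. In this article we answer both questions, up to absolute constants, for unbiased tanh Hopfield networks with nonnegative weights on any strongly connected directed graph. The parameters are the gain and the individual decay rates, measured in the maximum norm. The largest parameter ball on which the reduced pitchfork describes the whole global attractor has radius comparable to $\min\{\gamma,1/M\}$. Here $\gamma$ is the spectral gap of the critical Jacobian, and $M$ is the norm of its transverse inverse, optimised over diagonal weights subject to one normalisation. The result rests on a dimension-free estimate of the smallest real diagonal perturbation that gives a critical irreducible Metzler matrix a second unstable eigenvalue. We also evaluate the bounds on regular directed graphs, and show that neither the gap, the inverse, nor the weights can be omitted.

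**Highlights**

- Upper and lower bounds on the radius of dynamical validity match up to an absolute factor for unbiased cooperative tanh networks.
- The estimate is obtained from the spectrum and two linear matrix inequalities.
- An explicit parameter ball is given on which the reduction holds on the whole state space, for any bias.
- On regular directed graphs, the unweighted constant is sharp up to a factor $\log n$ once the gap is included, and this loss occurs.

## 1. Introduction

A network of saturating units can leave a neutral state through a pitchfork bifurcation as its coupling gain increases. This mechanism underlies bistability in models of neural circuits and collective decision-making [1, 2]. It is usually analysed by Lyapunov–Schmidt reduction [3], which yields a scalar equation for the equilibria near the singular point. To use that equation for a large network, one must know how far from the singular point it can be trusted.

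Gupta, Banavar and Bizyaeva derived explicit first-order [4, 5] and second-order [6] bounds for this purpose from a quantitative implicit function theorem [7]. Their bounds are governed by a constant $M_\perp$, the reciprocal of the smallest nonzero singular value of the Jacobian. They are sufficient conditions, and they concern equilibria only. For symmetric or symmetrisable networks more is known: spectral separation permits a global reduction [8], and the second eigenvalue controls the appearance of further equilibria [9]. For directed networks, sufficient conditions for convergence follow from the contraction of areas [10, 11]. We know of no estimate for general directed networks that comes with a matching converse.

This article supplies one for unbiased tanh networks with nonnegative weights on a strongly connected graph. We let the gain and the decay rate of each node vary. Let $R$ be the largest radius, in the maximum norm, within which the reduction accounts for all equilibria, their stability, and all connecting orbits. We prove that

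$$c\min\{\gamma,1/M\}\le R\le C\min\{\gamma,1/M\},$$

where $\gamma$ is the spectral gap, $M$ is an optimally weighted version of $M_\perp$, and $c,C$ are absolute constants. The constants are not optimised, and the ratio given by our proof is very large. What matters is that they depend on neither the size of the graph, its degrees, nor its weights.

The main step is a linear result of the kind studied through the structured singular value [12]. For general matrices, diagonally scaled norm bounds can be conservative by an unbounded factor [13], and the real structured singular value is hard to approximate [14]. For positive systems the scaled bound is exact at the *first* instability [15], where a positive eigenvector is available. The limit of a scalar reduction is the *second* instability, which has no positive eigenvector and may be oscillatory. We show that diagonal scaling nevertheless locates it up to an absolute factor.

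The article proceeds as follows. Section 2 fixes notation and recalls the results that we use. Section 3 proves the linear theorem. Section 4 applies it to Hopfield networks and evaluates it on regular graphs. Section 5 compares the outcome with earlier bounds through examples. Two supporting lemmas are proved in Appendices A and B.

## 2. Background

### 2.1. Notation and Definitions

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. A vector is regarded as a function on the nodes, and as a diagonal matrix when it is added to a matrix or used to conjugate one. Inequalities are entrywise, except that $\preceq$ compares quadratic forms. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

A real matrix is *Metzler* if its off-diagonal entries are nonnegative. An irreducible Metzler matrix $X$ has a simple real eigenvalue $\lambda(X)$, its *Perron root*, lying strictly to the right of all others. It has positive left and right eigenvectors and increases strictly with each entry of $X$.

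Let $J$ be irreducible and Metzler with $\lambda(J)=0$. Choose positive $h,\ell$ with $Jh=0$, $\ell^\top J=0$ and $\ell^\top h=1$, and put $\Pi=h\ell^\top$. Let $J^\#$ be the matrix that inverts $J$ on $\ker\Pi$ and vanishes on $h$. For $w>0$, write $\|x\|_w^2=\sum_iw_i|x_i|^2$, and use the same symbol for the operator norm. Call $w$ *admissible* if $\|\Pi\|_w\le2$. Define

$$\gamma:=-\max\{\operatorname{Re}\zeta:\zeta\in\operatorname{spec}J,\ \zeta\ne0\},\qquad M:=\inf_{w\text{ admissible}}\|J^\#\|_w,\qquad \varrho:=\min\{\gamma,1/M\}.\tag{1}$$

The weight $w=\ell/h$ is always admissible. Moreover, $M$ is the infimum of those $t>0$ for which

$$\Pi^\top W\Pi\preceq4W,\qquad (J^\#)^\top WJ^\#\preceq t^2W$$

have a positive diagonal solution $W$. It can therefore be found by bisection over linear matrix inequalities.

A *Laplacian* is a matrix $L$ of the form $(Lf)_i=\sum_{j\ne i}q_{ij}(f_i-f_j)$, with nonnegative, irreducible rates $q_{ij}$. Let $\mu$ be its stationary distribution, so that $\mu(Lf)=0$, where $\mu(f)=\sum_i\mu_if_i$. We write $\langle f,g\rangle=\mu(\bar fg)$, $\|f\|^2=\mu(|f|^2)$ and $\|f\|_1=\mu(|f|)$. The Dirichlet form is

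$$\mathcal E(f)=\operatorname{Re}\langle f,Lf\rangle=\tfrac12\sum_{i\ne j}\mu_iq_{ij}|f_i-f_j|^2 .$$

The matrices $e^{-tL}$ and $G_s:=(I+sL)^{-1}=\int_0^\infty e^{-t}e^{-stL}\,dt$ are stochastic and preserve $\mu$. Hence they are contractions for $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$.

For $v\in\mathbb R^n$, put $\lambda_v=\lambda(J+v)$, with Perron vectors satisfying $\ell_v^\top h_v=1$. The Doob transform

$$L_v:=h_v^{-1}(\lambda_v-J-v)h_v\tag{2}$$

is a Laplacian with stationary distribution $\mu_v=(\ell_{v,i}h_{v,i})_i$ and Dirichlet form $\mathcal E_v$. The map $f\mapsto h_vf$ is an isometry from $L^2(\mu_v)$ to the norm with weight $w_v=\ell_v/h_v$.

### 2.2. Three Known Results

**Theorem 2.1** (Vesentini; see [16, Chapter 6]). *The logarithm of the spectral radius of a holomorphic matrix-valued function is subharmonic.*

**Theorem 2.2** (Little Grothendieck inequality, in dual form; see [17]). *For every real $Q\succeq0$,*

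$$\min\Big\{\sum_iy_i:\operatorname{diag}(y)\succeq Q\Big\}\le\frac\pi2\max_{g\in\{\pm1\}^n}g^\top Qg .$$

**Theorem 2.3** (Wei [18, Theorem 1.3]). *Let $H$ act on a finite-dimensional complex Hilbert space. Suppose that $\operatorname{Re}\langle f,Hf\rangle\ge0$ and $\|(H-i\omega)f\|\ge\eta\|f\|$ for all $f$ and all $\omega\in\mathbb R$. Then $\|e^{-tH}\|\le e^{\pi/2-\eta t}$ for $t\ge0$.*

### 2.3. Lyapunov–Schmidt Reduction

For a system $\dot x=\Phi(x,p)$, write $x=\alpha h+\beta$ with $\alpha\in\mathbb R$ and $\beta\in\ker\Pi$. The reduction solves the *range equation*

$$(I-\Pi)\Phi(\alpha h+\beta,p)=0\tag{3}$$

for $\beta=\varphi(\alpha,p)$, and defines $\psi(\alpha,p):=\ell^\top\Phi(\alpha h+\varphi(\alpha,p),p)$. Wherever (3) is uniquely solvable, the equilibria correspond bijectively to the zeros of $\psi$. If $h$ and $\ell$ are parallel, as on regular graphs, this is the orthogonal splitting used in [4–6].

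## 3. Two-Sided Bounds for Cooperative Linearisations

We attach two radii to $J$. The first measures the distance to a secondary instability:

$$R_{\rm lin}:=\inf\{\|v\|_\infty:\ v\in\mathbb R^n,\ J+v\text{ has at least two eigenvalues with positive real part}\}.$$

Eigenvalues are counted with multiplicity.

The second allows time dependence and arbitrary weakening of the couplings. Let $U(t,t_0)$ denote the transition matrix of $\dot x=X(t)x$. Define $R_{\rm tv}$ as the supremum of all $r$ for which $\sigma_1(U(t,t_0))\,\sigma_2(U(t,t_0))$ decays exponentially in $t-t_0$, uniformly over all continuous Metzler $X(\cdot)\le J+r$. This property does not depend on the choice of inner product. Taking $X$ constant shows that

$$R_{\rm tv}\le R_{\rm lin}\le\gamma .$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that every irreducible Metzler matrix $J$ with $\lambda(J)=0$ satisfies*

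$$c\varrho\le R_{\rm tv}\le R_{\rm lin}\le C\varrho .$$

We first give an explicit lower bound on $R_{\rm tv}$. We then show that either of $R_{\rm lin}$ and $\varrho$ controls the curvature of the Perron root. Finally, we use this control to construct a weight for which the lower bound is sharp up to a constant.

### 3.1. An Explicit Certificate

**Lemma 3.2.** *Let $v\ge0$, $t>0$ and $K=e^{-t(L_v+v)}$. With singular values taken in $L^2(\mu_v)$,*

$$R_{\rm tv}\ge\frac1{4t}\log\frac{2}{1+\sigma_2(K)^2}-\lambda_v .$$

*Proof.* Let $X(\cdot)\le J+r$ be Metzler. The comparison principle gives $0\le U(t_0+t,t_0)\le e^{t(J+r)}$. By (2), the matrix $B=e^{-t(\lambda_v+r)}h_v^{-1}U(t_0+t,t_0)h_v$ satisfies $0\le B\le K\le e^{-tL_v}$.

Put $P=K^*K$ and $P'=B^*B$. Then $0\le P'\le P$ and $P\mathbf 1\le\mathbf 1$. Every self-adjoint matrix $E\ge0$ satisfies $|\langle f,Ef\rangle|\le\mu_v(|f|^2E\mathbf 1)$. Applying this to $P-P'$ and then to $P'$ gives

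$$\langle f,(P'-P)f\rangle\le\mu_v\big(|f|^2(\mathbf 1-P'\mathbf 1)\big)\le\langle f,(I-P')f\rangle .$$

Thus $2P'\preceq I+P$. It follows that $\sigma_1(B)\le1$ and $\sigma_2(B)^2\le(1+\sigma_2(K)^2)/2$.

The product $\sigma_1\sigma_2$ is submultiplicative. It therefore decays exponentially along $U$ whenever $e^{4t(\lambda_v+r)}(1+\sigma_2(K)^2)<2$. ∎

### 3.2. Curvature of the Perron Root

Call $J$ *normalised* if

$$\gamma\ge1\qquad\text{and}\qquad\mathcal E_v(f)\le\|L_vf\|_\infty^2\quad\text{for all }v\in[0,1]^n,\ f\in\mathbb R^n.\tag{4}$$

In probabilistic terms, the second condition bounds the asymptotic variance of every bounded observable of the chain generated by $-L_v$.

**Lemma 3.3.** *There is an absolute constant $K_0$ such that $K_0J$ is normalised whenever $R_{\rm lin}=1$ or $\varrho=1$.*

*Proof.* In both cases $\gamma\ge1$. Replacing $J$ by $K_0J$ replaces $L_v$ by $K_0L_{v/K_0}$. It therefore suffices to show that $\mathcal E_v(f)\le C$ whenever $\|v\|_\infty\le c$ and $a:=L_vf$ satisfies $\|a\|_\infty\le1$.

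The Perron vector of $-L_v+za$ can be normalised as $\mathbf 1+zf+O(z^2)$. Applying $\mu_v$ to the eigenvalue equation yields

$$\lambda_{v+za}=\lambda_v+z^2\mathcal E_v(f)+O(z^3).\tag{5}$$

We bound this coefficient by continuing $z\mapsto\lambda_{v+za}$ to a complex disc of absolute radius.

*Case $\varrho=1$.* Choose an admissible $w$ with $\|J^\#\|_w\le2$. For $|\zeta|=1/4$,

$$\|(\zeta-J)^{-1}\|_w=\|\zeta^{-1}\Pi-J^\#(I-\zeta J^\#)^{-1}\|_w\le12 .$$

Hence, for $\|v\|_\infty,|z|\le1/26$, the matrix $J+v+za$ has exactly one eigenvalue inside this circle. That eigenvalue is holomorphic in $z$. For real $z$ it equals $\lambda_{v+za}$, because $|\lambda_{v+za}|\le1/13$. Cauchy's estimate bounds the coefficient in (5).

*Case $R_{\rm lin}=1$.* Put $\varepsilon=10^{-5}$, and let $\|v\|_\infty,|z|\le\varepsilon/2$. By Gershgorin's theorem, applied after conjugation by $h$, all eigenvalues of $J+v+za$ have real part at most $\varepsilon$. For real $z$, the Perron root lies in $[-\varepsilon,\varepsilon]$, and every other eigenvalue has real part at most $-1+\varepsilon$. Otherwise, adding a constant smaller than $1-\varepsilon$ would contradict $R_{\rm lin}=1$.

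Consider the function

$$\phi(\zeta)=\varepsilon^{-\zeta}\frac{\zeta}{1-\zeta}.$$

We have $\varepsilon^{-\varepsilon}\le2$, and $|\zeta|\le|1-\zeta|$ when $\operatorname{Re}\zeta\le\varepsilon$. So the spectral radius of $\phi(J+v+za)$ is at most $2$ on the disc $|z|\le\varepsilon/2$, and at most $4\varepsilon$ on its real diameter.

In either half-disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac14>\frac12$ from points with $|z|\le\varepsilon/8$. For such $z$, Theorem 2.1 and the maximum principle give $|\phi|\le\sqrt{8\varepsilon}$ on the spectrum. On the line $\operatorname{Re}\zeta=-1/4$, however, $|\phi|\ge\varepsilon^{1/4}/5>\sqrt{8\varepsilon}$.

No eigenvalue can therefore cross this line, and exactly one lies to its right for all $|z|\le\varepsilon/8$. It is holomorphic, extends $\lambda_{v+za}$, and has real part at most $\lambda_v+2\varepsilon$. The Borel–Carathéodory inequality bounds the coefficient in (5). ∎

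Potential theory has been used in a similar way, to pass between real and complex perturbations, in the study of Ruelle resonances [19].

### 3.3. Construction of the Weight

We need two lemmas, proved in the appendices. The first says that, under the variance bound in (4), slow averaging of a bounded function forces an approximate oscillation spread over the network.

**Lemma 3.4.** *For every $\epsilon>0$ there is $T_\epsilon$ with the following property. Let $L$ be a Laplacian with $\mathcal E(f)\le\|Lf\|_\infty^2$ for all real $f$. Suppose that $T\ge T_\epsilon$ and $\|G_Tg-\mu(g)\|\ge T^{-1/30}$ for some real $g$ with $\|g\|_\infty\le1$. Then there are $\omega\in\mathbb R$ and $\chi\in\mathbb C^n$ with*

$$\|\chi\|_\infty\le1,\qquad\|\chi\|\ge\tfrac12,\qquad|\mu(\chi)|\le\epsilon,\qquad\|(TL-i\omega)\chi\|_1\le\epsilon .$$

The second gives a condition under which a spectral gap excludes approximate oscillations, although the matrix need not be normal.

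**Lemma 3.5.** *There is an absolute $\eta_*\in(0,1)$ with the following property. Let $L$ be a Laplacian, and let $\kappa\in[0,1]^n$ satisfy*

$$\|G_1f-\mu(f)\|^2\le2\mu(\kappa f^2)\quad\text{for all }f\in\mathbb R^n.\tag{6}$$

*Let $Y\subset\mathbb C^n$ be an invariant subspace of $H=L+\kappa$ on which all eigenvalues have real part at least $1$. Then*

$$\|(H-i\omega)f\|\ge\eta_*\|f\|\quad\text{for all }f\in Y,\ \omega\in\mathbb R.\tag{7}$$

Theorem 2.2 provides a small damping $\kappa$ satisfying (6) when averaging is fast. We cannot add damping to $J$. By (2), however, $J$ is similar to a scalar shift of $-(L_v+v)$, so a change of weight has the same effect. Since the change also alters the Laplacian, we choose the weight, the damping and the time scale together by a fixed-point argument.

**Proposition 3.6.** *If $J$ is normalised, then $\varrho\ge c$ and $R_{\rm tv}\ge c$.*

*Proof.* Fix a sufficiently small absolute $\epsilon>0$. The constants $C$ in Steps 2 and 3 do not depend on it. Choose $T_0\ge\max\{1,T_\epsilon\}$ with $2T_0^{-1/15}\le\epsilon$.

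*Step 1: the fixed point.* For $v\in[0,1]^n$ and $T\ge T_0$, let $Q(v,T)$ be the matrix of the quadratic form

$$f\mapsto\|(I+TL_v)^{-1}f-\mu_v(f)\|^2_{L^2(\mu_v)} .$$

Let $\delta(v,T)$ be the corresponding minimum in Theorem 2.2, and let $\mathcal Y(v,T)$ be the set of minimisers. Since $Q\preceq\operatorname{diag}(\mu_v)$, this is a nonempty compact convex subset of $[0,1]^n$. The minimum is a Lipschitz function of $Q$, so $\delta$ is continuous and $\mathcal Y$ has a closed graph.

For the fixed matrix $J$, we have $\delta(v,T)=O(T^{-2})$ uniformly in $v\in[0,1]^n$. Choose $T_1>T_0$, depending on $J$, such that $\delta(v,T_1)<2T_1^{-1/15}$ for all these $v$.

On $[0,1]^n\times[0,1]^n\times[T_0,T_1]$, send $(v,y,T)$ to the set of triples $(v',y',T')$ such that

- $v'=T^{-1}\min\{y/\mu_v,1\}$;
- $y'\in\mathcal Y(v,T)$;
- $T'$ is the point of $[T_0,T_1]$ nearest to $T+\delta(v,T)-2T^{-1/15}$.

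Kakutani's theorem gives a fixed point $(v,y,T)$. The choice of $T_1$ rules out $T=T_1$. Hence

$$\delta(v,T)\le2T^{-1/15},\quad\text{with equality if }T>T_0.\tag{8}$$

From now on write $\mu=\mu_v$, $G_T=(I+TL_v)^{-1}$ and $\kappa=Tv=\min\{y/\mu,1\}$. Then $\mu(\kappa)\le\epsilon$. Let $E=\{i:y_i>\mu_i\}$. Use contractivity on $f1_E$, and use $Q\preceq\operatorname{diag}(y)$ on $f1_{E^c}$. This gives

$$\|G_Tf-\mu(f)\|\le\mu(\kappa f^21_E)^{1/2}+\mu(\kappa f^21_{E^c})^{1/2}.$$

So (6) holds for the Laplacian $TL_v$.

By (2),

$$H:=TL_v+\kappa=h_v^{-1}\,T(\lambda_v-J)\,h_v .$$

Put $\tilde\Pi=h_v^{-1}\Pi h_v$ and $Y=\ker\tilde\Pi$. The eigenvalues of $H$ on $Y$ have real part at least $T\gamma\ge1$. Lemma 3.5 therefore gives (7).

*Step 2: the spectral projection.* The remaining eigenvalue of $H$ is $\nu=T\lambda_v\ge0$, with a positive eigenvector $g$. Since $(L_vg)/g\le L_v\log g$, we have

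$$\nu=\mu(Hg/g)\le\mu(\kappa)\le\epsilon .$$

Let $e=\tilde\Pi\mathbf 1$. Then $\mathbf 1-e\in Y$ and $(H-\nu)(\mathbf 1-e)=\kappa-\nu$. Thus (7) gives $\|\mathbf 1-e\|\le C\sqrt\epsilon$.

Every $f\in Y$ equals $Hx$ for some $x\in Y$ with $\|x\|\le\|f\|/\eta_*$. Hence $|\mu(f)|=|\mu(\kappa x)|\le C\sqrt\epsilon\|f\|$ on $Y$.

For a general $f$, write $\tilde\Pi f=ae$. Applying the last bound to $f-ae$ yields $|a-\mu(f)|\le C\sqrt\epsilon(|a|+\|f\|)$. For small $\epsilon$, it follows that

$$\|\tilde\Pi f-\mu(f)\|\le C\sqrt\epsilon\,\|f\|,\qquad\|\tilde\Pi\|\le2.\tag{9}$$

*Step 3: the time scale equals $T_0$.* Suppose that $T>T_0$. By (8) and Theorem 2.2, some $g\in\{\pm1\}^n$ satisfies $\|G_Tg-\mu(g)\|\ge T^{-1/30}$. Because $J$ is normalised, Lemma 3.4 applies to $L_v$ and gives $\chi$ and $\omega$.

The operator $(I+TL_v-i\omega)^{-1}$ is a contraction for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Let $\chi'$ be the image of $\chi$ under it. The vector

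$$\chi-\chi'=(TL_v-i\omega)\chi'=(I+TL_v-i\omega)^{-1}(TL_v-i\omega)\chi$$

has $L^1$ norm at most $\epsilon$ and maximum norm at most $2$. Its $L^2$ norm is thus at most $\sqrt{2\epsilon}$. Since also $\|\kappa\chi'\|\le\sqrt\epsilon$, we obtain

$$\|(H-i\omega)\chi'\|\le3\sqrt\epsilon,\qquad|\mu(\chi')|\le2\epsilon .$$

As $H$ commutes with $\tilde\Pi$, (7) gives $\|(I-\tilde\Pi)\chi'\|\le C\sqrt\epsilon$, while (9) gives $\|\tilde\Pi\chi'\|\le C\sqrt\epsilon$. For small $\epsilon$, this contradicts $\|\chi'\|\ge\frac12-\sqrt{2\epsilon}$. Hence $T=T_0$.

*Step 4: conclusion.* By (9), the weight $w_v$ is admissible. The matrix $-T_0J$ is conjugate to $H-\nu$, so (7) gives $\|J^\#\|_{w_v}\le3T_0/(\eta_*-\epsilon)$. Together with $\gamma\ge1$, this proves $\varrho\ge c$.

Theorem 2.3, applied on the hyperplane $Y$, gives $\sigma_2(e^{-3H/\eta_*})\le e^{\pi/2-3}<1/2$. Lemma 3.2 with $t=3T_0/\eta_*$ then yields

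$$R_{\rm tv}\ge\frac{\eta_*/30-\epsilon}{T_0}\ge c .\qquad∎$$

*Proof of Theorem 3.1.* The quantities $\varrho$, $R_{\rm tv}$ and $R_{\rm lin}$ scale linearly with $J$. Also $\varrho>0$, and $R_{\rm lin}>0$ by continuity of the spectrum.

Scale $J$ so that $\varrho=1$. Lemma 3.3 and Proposition 3.6 give $R_{\rm tv}\ge c/K_0$. Now scale $J$ so that $R_{\rm lin}=1$. The same two results give $\varrho\ge c/K_0$. ∎

## 4. Bifurcations in Hopfield-like Networks

Let $A\ge0$ be the weighted adjacency matrix of a strongly connected directed graph, scaled to have spectral radius $1$. Consider

$$\dot x=\Phi(x,p)=-Dx+uAS(x)+b,\qquad D=\operatorname{diag}(d),\quad p=(d,u).\tag{10}$$

We assume that $[S(x)]_i=S_i(x_i)$, where $S_i$ is $C^1$ and $0\le S_i'\le1$. Put $p_\star=(\mathbf 1,1)$ and $J=A-I$, and define $\gamma$, $M$ and $\varrho$ by (1). For $S=\tanh$ and $b=0$, the matrix $J$ is the Jacobian at the primary pitchfork $(0,p_\star)$. Its eigenvalues have modulus at most $2$, so $M\ge1/2$.

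If $\|p-p_\star\|_\infty\le r<1$, every Jacobian and every matrix of difference quotients of $\Phi/u$ has the form

$$X_\Theta=-D/u+A\Theta\le J+2r,\qquad\Theta\text{ diagonal},\quad0\le\Theta\le I.\tag{11}$$

These matrices are Metzler. The next lemma shows that this one-sided bound is enough to solve the range equation.

**Lemma 4.1.** *Let $X\le J+\epsilon$ be Metzler, where $0<\epsilon<1/(200M)$. Then $X_\perp:=(I-\Pi)X|_{\ker\Pi}$ is invertible.*

*Proof.* Conjugating by $h$, we may assume that $L=-J$ is a Laplacian and $\Pi f=\mu(f)\mathbf 1$. Choose an admissible $w$ with $m:=\|J^\#\|_w\le1/(200\epsilon)$, scaled so that $\|\mathbf 1\|_w=1$. Admissibility and a Neumann series give

$$\|f\|_1\le2\|f\|_w,\qquad\|G_s-\Pi\|_w\le\frac m{s-m}\quad(s>m).\tag{12}$$

Suppose that $g\ge0$ and $(J+\epsilon)g\ge0$. With $s=20m$, we have $(I+sL)g\le1.1g$, and hence $g\le1.1G_sg$. By (12), $\|g\|_w\le1.1(\mu(g)+\|g\|_w/19)$, so $\|g\|_w\le1.2\mu(g)$. Consequently,

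$$\mu\big((\mu(g)-g)_+\big)=\mu\big((g-\mu(g))_+\big)\le0.1\mu(g)+1.1\|(G_s-\Pi)g\|_1\le\tfrac14\mu(g).\tag{13}$$

If $X_\perp$ is singular, there is a real $f\ne0$ with $\mu(f)=0$ and $Xf=\tau\mathbf 1$. After a change of sign, $\tau\ge0$. Put $a=\mu(f_+)=\mu(f_-)>0$ and $E=\{f>0\}$. Since $X$ is Metzler, $Xf_+\ge\tau1_E$ and $Xf_-\ge-\tau\mathbf 1$. Therefore

$$(J+\epsilon)f_+\ge\tau1_E,\qquad(J+\epsilon)(f_-+\tau/\epsilon)\ge0 .$$

Applying (13) to $f_+$ gives $\mu(E)\ge3/4$. Integrating the first inequality then gives $\tau/\epsilon\le4a/3$.

Finally, $g=f_-+\tau/\epsilon$ satisfies $\mu(g)\le7a/3$, and $\mu(g)-g=a$ on $E$. So (13) gives $3a/4\le7a/12$, a contradiction. ∎

**Theorem 4.2.** *Consider (10), with any bias $b$ and any $C^1$ activations with slopes in $[0,1]$. If $\|p-p_\star\|_\infty<1/(400M)$, then for every $\alpha\in\mathbb R$ the range equation (3) has exactly one solution $\varphi(\alpha,p)\in\ker\Pi$. This solution is nondegenerate and $C^1$ in $(\alpha,p)$. In particular, the zeros of $\psi(\cdot,p)$ correspond bijectively to all equilibria in $\mathbb R^n$.*

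*Proof.* By (11), Lemma 4.1 and compactness, the inverses of the $(X_\Theta)_\perp$ are bounded uniformly in $\Theta$. The map $\beta\mapsto(I-\Pi)\Phi(\alpha h+\beta,p)$ therefore satisfies a global lower Lipschitz bound, so it is injective and has closed range. Its derivative is invertible, so its range is also open. It is thus a bijection of $\ker\Pi$. Regularity follows from the implicit function theorem. ∎

We now take $S=\tanh$ and $b=0$. For positive $p$ the system is dissipative, and its global attractor is the union of all trajectories that are bounded for $t\in\mathbb R$.

**Definition 4.3.** The reduction is *dynamically valid* at $p$ if the following conditions hold.

1. For every $\alpha\in\mathbb R$, equation (3) has exactly one solution, which is nondegenerate.
2. At each equilibrium, the Perron root of the Jacobian has the sign of $\partial_\alpha\psi$, and all other eigenvalues have negative real part.
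3. Every trajectory converges to an equilibrium. If $\lambda(uA-D)\le0$, the global attractor is $\{0\}$. Otherwise it consists of the origin, two exponentially stable equilibria $\pm x_+$ with $x_+>0$, and one orbit from the origin to each of them.

The *radius of dynamical validity* $R$ is the supremum of all $r\le1$ such that these conditions hold whenever $\|p-p_\star\|_\infty<r$.

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that, for every irreducible $A\ge0$ of spectral radius $1$, the network (10) with $S=\tanh$ and $b=0$ satisfies*

$$c\min\{\gamma,1/M\}\le R\le C\min\{\gamma,1/M\}.$$

*Moreover, if $C\varrho<r\le1$, there are decay rates with $\|d-\mathbf 1\|_\infty<r$ for which, at $u=1$, the global attractor contains a manifold of dimension at least two.*

*Proof.* At $u=1$, the Jacobian at the origin is $J+(\mathbf 1-d)$. If $R_{\rm lin}<r\le1$, some $d$ with $\|d-\mathbf 1\|_\infty<r$ gives it two unstable eigenvalues. Condition 2 then fails, and the attractor contains the unstable manifold of the origin. By Theorem 3.1, this proves the upper bound and the last assertion.

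For the lower bound, by Theorem 3.1 it suffices to verify the three conditions when

$$\|p-p_\star\|_\infty<\min\{1/(400M),\,R_{\rm tv}/2\}.$$

Condition 1 is Theorem 4.2.

*Condition 2.* Let $X=\mathrm D_x\Phi/u$ at an equilibrium. By (11) and the definition of $R_{\rm tv}$, the real parts of its two rightmost eigenvalues have a negative sum. Hence all eigenvalues except the Perron root have negative real part, and their product has sign $(-1)^{n-1}$.

By Lemma 4.1, the determinant of the compression to $\ker\Pi$ does not vanish on the segment from $J$ to $X$. So $\det X_\perp$ also has sign $(-1)^{n-1}$. Schur's formula $\det X=u^{-1}\partial_\alpha\psi\,\det X_\perp$ gives the claim.

*Condition 3.* We first show that the attractor lies in $\mathbb R^n_+\cup(-\mathbb R^n_+)$. After rescaling time by $u$, a trajectory solves $\dot x=X_{\Theta(t)}x$, where $\Theta_{ii}=\tanh(x_i)/x_i$, with value $1$ at $x_i=0$. Thus $x(0)=Ux(-t)$, where $U=U(0,-t)\ge0$ and

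$$\sigma_2(U)^2\le\sigma_1(U)\sigma_2(U)\to0\quad\text{as }t\to\infty .$$

A leading left singular vector of $U$ can be chosen nonnegative. The Euclidean distance from $x(0)$ to the two orthants is therefore at most $\sigma_2(U)\,|x(-t)|$. For a trajectory in the attractor, this tends to zero.

Inside $\mathbb R^n_+$ we use the classical argument for concave cooperative systems [20]. A nonzero equilibrium $x\ge0$ is positive by irreducibility, so the matrix $-D+uA\operatorname{diag}(\tanh x_i/x_i)$ has Perron root $0$. Since $\operatorname{sech}^2x_i<\tanh x_i/x_i<1$, this equilibrium is exponentially stable, and it can exist only if $\lambda(uA-D)>0$.

There is at most one such equilibrium. Indeed, suppose that $x,y$ are two of them and $t=\min_ix_i/y_i<1$. Then $Dx\ge uA\tanh(ty)>tDy$ in every coordinate, which is impossible.

For large $N$, the trajectory from $N\mathbf 1$ decreases to an equilibrium. If $\lambda(uA-D)\le0$, this equilibrium is $0$. Comparison with the trajectories from $\pm N\mathbf 1$ then shows that the attractor is $\{0\}$.

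If $\lambda(uA-D)>0$, trajectories from small positive multiples of the Perron vector of $uA-D$ increase to a positive equilibrium $x_+$. Every trajectory in $\mathbb R^n_+\setminus\{0\}$ becomes positive, and so converges to $x_+$ by comparison. Hence every compact invariant set other than $\{0\}$ contains $x_+$ or $-x_+$. These two equilibria are asymptotically stable, so every trajectory converges to $0$ or $\pm x_+$.

The same fact applies to backward limit sets. It shows that a trajectory in the attractor either equals $\pm x_+$ or tends to $0$ as $t\to-\infty$. By Condition 2, the origin is hyperbolic with a one-dimensional unstable manifold. Its two branches are exchanged by $x\mapsto-x$, which completes the proof. ∎

### Evaluation for Regular Graphs

Let $A$ be doubly stochastic, for example $k^{-1}$ times the adjacency matrix of a directed graph with all in- and out-degrees equal to $k$. The constant weight is admissible. For it, $\|J^\#\|_w$ is the spectral-norm constant $M_\perp=1/\sigma_{n-1}(J)$ of [5, 6]. This is also Chatterjee's relaxation time of the Markov chain $A$ [21].

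**Corollary 4.5.** *If $A$ is irreducible and doubly stochastic, then $M\le M_\perp\le6(\log_2n+3)M$. Consequently, for the unbiased tanh network,*

$$c\min\Big\{\gamma,\frac1{M_\perp}\Big\}\le R\le C\min\Big\{\gamma,\frac{\log n}{M_\perp}\Big\}.$$

*Proof.* Let $w$ be admissible and $m=\|J^\#\|_w$. By (12), every matrix $B$ satisfies

$$|\langle f,Bg\rangle|\le2\|B\|_w\|f\|_\infty\|g\|_\infty.\tag{14}$$

Since $\mu$ is uniform, this gives $\|B\|\le2n\|B\|_w$.

Take $s=3m$ and $j=\lceil\log_2n\rceil+2$. Then $\|G_s^j-\Pi\|_w\le2^{-j}$, so $\|G_s^j-\Pi\|\le1/2$. If $\mu(f)=0$, then

$$\tfrac12\|f\|\le\|f-G_s^jf\|\le j\|f-G_sf\|\le js\|Jf\| .$$

Thus $M_\perp\le6jm$. Take the infimum over $w$ and apply Theorem 4.4. ∎

## 5. Comparison with Earlier Bounds

On a connected undirected $k$-regular graph, $M=M_\perp=1/\gamma$. Hence $R\asymp(k-\lambda_2)/k$, where $\lambda_2$ is the second adjacency eigenvalue and $\asymp$ denotes equality up to absolute factors. The first-order bound of [5], in the spectral norm, is dimension-free on such graphs. The Frobenius-norm second-order bound of [6] certifies a radius $O(1/n)$ at fixed degree, even on expanders, where $R\asymp1$.

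On directed graphs the quantities in (1) separate. The following doubly stochastic examples show that each of them is needed.

### 5.1. Directed Cycles: the Gap Is Needed

For the cyclic shift, $\gamma=1-\cos(2\pi/n)$ and $M=M_\perp=1/(2\sin(\pi/n))$. Theorem 4.2 counts equilibria correctly up to a radius of order $1/n$, but $R\asymp n^{-2}$. A complex pair of eigenvalues crosses the imaginary axis at $d=\mathbf 1$, $u=1/\cos(2\pi/n)$, and the reduced equation does not detect it. A certificate for equilibria can therefore extend far beyond the range of dynamical validity.

### 5.2. De Bruijn Graphs: the Inverse Is Needed

Let the nodes be $\{\pm1\}^m$ with $m$ odd, and let

$$(Af)(z_1,\dots,z_m)=\tfrac12\sum_{z=\pm1}f(z_2,\dots,z_m,z).$$

Then $A^m=\Pi$, so $\gamma=1$ and $-J^\#=\sum_{t=0}^{m-1}(A^t-\Pi)$. In particular, $M\le m$.

Let $f=\operatorname{sign}(z_1+\dots+z_m)$. Its Walsh coefficients depend only on the degree. Those of degree one have square at least $1/(2m)$, by Khintchine's inequality. The matrix $A^t$ either shifts a Walsh monomial or annihilates it, so $\langle f,A^tf\rangle\ge(m-t)/(2m)$. Summing over $t$ and using (14) gives $M\ge m/8$.

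Thus $R\asymp1/\log n$, although $A$ has the same eigenvalues as uniform all-to-all coupling, for which $R\asymp1$. This example also shows why the upper bound uses the individual decay rates. If $D=I$, the origin acquires no second unstable eigenvalue at any gain.

### 5.3. A Delay Line: the Weights Are Needed

Let $N=32^m$ and $n=N+m$, with $m$ large. Let $a$ be the uniform probability vector on $\{1,\dots,N\}$. For $0\le j<m$, let row $N+j$ of $A$ have a single entry $1$, in column $N+j+1$. Let all other rows equal $a^\top$.

The test vector with $f_{N+j}=\min\{j,m-j\}$ for $0\le j\le m$, and zero elsewhere, gives $M_\perp\ge cm$.

Now take $w_i=1/N$ for $i\le N$ and $w_{N+j}=16^j/N$. Put $E=A-\mathbf 1a^\top$. Its shift part has $w$-norm $1/4$, and the remaining part has norm at most $(16^m/N)^{1/2}$. Hence $\|E\|_w\le1/4+o(1)$, while $\|\mathbf 1a^\top\|_w=1+o(1)$. We also have

$$\Pi=\mathbf 1a^\top(I-E)^{-1},\qquad J^\#=(I-\Pi)(E-I)^{-1},$$

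and every eigenvalue of $A$ other than $1$ is an eigenvalue of $E$. So $w$ is admissible, $M\le C$ and $\gamma\ge2/3$.

Therefore $R\asymp1$, whereas $1/M_\perp=O(1/\log n)$. The logarithm in Corollary 4.5 cannot be removed.

## Appendix A. Proof of Lemma 3.4

We construct a planar observable that sweeps area at a positive rate. We then measure its angle about a suitable centre, and correct that angle so that it advances at constant speed. The use of mean winding rates is in the spirit of Schwartzman's asymptotic cycles [22]. Throughout, $T$ is large in terms of $\epsilon$ only.

*Step 1: a rotating observable.* We have $G_Tg-\mu(g)=\int_T^\infty LG_s^2g\,ds$. Hence some $s\ge T$ satisfies $\|sLG_s^2g\|\ge s^{-1/30}/30$. Put $\Lambda=sL$ and $f=G_s^2g$. Since $\Lambda G_s=I-G_s$,

$$|f|\le1,\qquad|\Lambda f|\le2,\qquad|\Lambda^2f|\le4 .$$

The Dirichlet form of $\Lambda$ satisfies

$$\mathcal E_\Lambda(\xi)\le s^{-1}\|\Lambda\xi\|_\infty^2\quad\text{for real }\xi.\tag{15}$$

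Define $F=(f-i\Lambda f)/5$. Then $|F|\le1/2$, $|\Lambda F|\le1$ and $\mathcal E_\Lambda(F)\le1/s$.

By (15) and the Cauchy–Schwarz inequality for $\mathcal E_\Lambda$, we have $\big|\langle f,\Lambda^2f\rangle+\|\Lambda f\|^2\big|\le16/s$. Therefore

$$\operatorname{Im}\mu(\bar F\Lambda F)=\tfrac1{25}\big(\|\Lambda f\|^2-\langle f,\Lambda^2f\rangle\big)\ge cs^{-1/15}.\tag{16}$$

*Step 2: a phase of constant speed.* Let $\eta=s^{-1/3}$. For $\zeta$ in the unit disc, put

$$z=F-\zeta,\qquad\rho=(|z|^2+\eta^2)^{1/2},\qquad\theta=\frac{\operatorname{Im}(\bar z\Lambda F)}{\rho^2},\qquad\Omega(\zeta)=\mu(\theta).$$

Then $|\theta|\le1/\rho\le1/\eta$. Let $\xi$ be a real solution of $\Lambda\xi=\theta-\Omega$. By (15), $\mathcal E_\Lambda(\xi)\le4\eta$.

Define $\chi=e^{-i\xi}z/\rho$, so that $|\chi|\le1$. We have $\chi=\Psi(V)$, where

$$V=(z/\eta,\xi),\qquad\Psi(y,t)=e^{-it}y/(1+|y|^2)^{1/2}.$$

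The second derivatives of $\Psi$ are bounded on $\mathbb C\times\mathbb R$, and $\mathcal E_\Lambda(V)\le5\eta$. Taylor's formula along each edge thus gives

$$\|\Lambda\chi-\mathrm D\Psi(V)\Lambda V\|_1\le C\eta .$$

The derivative of $z/\rho$ in the direction $\Lambda F$ is $i\theta z/\rho+\eta^2\Lambda F/\rho^3$. Consequently,

$$\mathrm D\Psi(V)\Lambda V=i\Omega\chi+e^{-i\xi}\eta^2\Lambda F/\rho^3 .$$

Put $\Delta(\zeta)=\eta+\mu(\eta^2/\rho^3)$. Using $\rho\le2$, we obtain

$$\|(\Lambda-i\Omega)\chi\|_1\le C\Delta,\qquad1-\|\chi\|^2=\mu(\eta^2/\rho^2)\le2\Delta.\tag{17}$$

*Step 3: choice of the centre.* Let $\zeta$ be uniformly distributed on the unit disc. At each node, integration in polar coordinates gives

$$\mathbb E\,\frac{\eta^2}{\rho^3}\le2\eta,\qquad\mathbb E\,\frac1z=\bar F,\qquad\mathbb E\,\Big|\frac1z-\frac{\bar z}{\rho^2}\Big|\le\pi\eta .$$

Thus $\mathbb E\Delta\le3\eta$, and (16) gives $\mathbb E\Omega\ge cs^{-1/15}$.

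The event $B=\{\Delta>\eta^{1/2}\}$ has probability at most $3\eta^{1/2}$. Among sets of given area, the integral of $1/|z|$ is largest on a disc centred at the singularity. Since $|\Omega|\le\mu(1/|z|)$,

$$\mathbb E\big[|\Omega|1_B\big]\le2\,\mathbb P(B)^{1/2}\le4s^{-1/12}.$$

This is negligible compared with $s^{-1/15}$. Hence some $\zeta$ satisfies both $\Delta\le s^{-1/6}$ and $\Omega\ge cs^{-1/15}$.

For this $\zeta$, (17) and $\mu(\Lambda\chi)=0$ give $|\mu(\chi)|\le Cs^{-1/10}$ and $\|\chi\|\ge1/2$. With $\omega=T\Omega/s$, we also have $\|(TL-i\omega)\chi\|_1\le Cs^{-1/6}$. As $s\ge T$, the lemma follows. ∎

## Appendix B. Proof of Lemma 3.5

*Step 1: there is at most one slow direction at each frequency.* Suppose that $\|(H-i\omega)f\|\le\eta\|f\|$ on a two-dimensional subspace, where $\eta\le1$. We claim that $\eta\ge\eta_0:=20^{-4}$.

Take an orthonormal basis $f_1,f_2$ of the subspace. Let $F=(f_1,f_2)^\top/\sqrt2$, a $\mathbb C^2$-valued function with $\|F\|=1$. The real part of $\langle F,(H-i\omega)F\rangle$ gives $\mu(\kappa|F|^2)\le\eta$. Hence $\|(L-i\omega)F\|\le2\sqrt\eta$.

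For the stationary Markov chain $(X_t)$ generated by $-L$, it follows that

$$\mathbb E\,|e^{i\omega t}F(X_t)-F(X_0)|^2=2\operatorname{Re}\langle F,F-e^{-t(L-i\omega)}F\rangle\le4t\sqrt\eta .$$

The map $z\mapsto zz^*/|z|$, extended by $0$ at the origin, is unchanged when $z$ is multiplied by a phase. It is also $\sqrt2$-Lipschitz for the Frobenius norm, because

$$\Big|\frac{zz^*}{|z|}-\frac{yy^*}{|y|}\Big|^2=|z|^2+|y|^2-\frac{2|z^*y|^2}{|z||y|}\le(|z|+|y|)^2-4|z^*y|\le2|z-y|^2 .$$

So $Z=FF^*/|F|$ satisfies $\|e^{-tL}Z-Z\|^2\le8t\sqrt\eta$, and therefore $\|G_1Z-Z\|^2\le8\sqrt\eta$.

Since $|Z|=|F|$, applying (6) to the real coordinates of $Z$ gives $\|G_1Z-\mu(Z)\|^2\le2\eta$. Thus $\|Z-\mu(Z)\|\le5\eta^{1/4}$. Some node $j$ then has $|Z_j-\mu(Z)|\le5\eta^{1/4}$, and so $\|Z-Z_j\|\le10\eta^{1/4}$.

Now $\mu(|F|Z)=\mu(FF^*)=I_2/2$. By the Cauchy–Schwarz inequality,

$$\big|I_2/2-\mu(|F|)Z_j\big|\le10\eta^{1/4}.$$

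The left-hand side is at least $1/2$, because $Z_j$ has rank at most one. This proves the claim.

*Step 2: an isolated slow direction produces an eigenvalue.* Let $N=(H-i\omega)|_Y$, with adjoints taken in $Y$. All eigenvalues of $N$ have modulus at least $1$, and $N+N^*\succeq0$. Let $\sigma$ be its smallest singular value. By Step 1, all other singular values are at least $\eta_0$.

Suppose that $\tau:=\sigma/\eta_0\le1/400$. Choose unit vectors $p,q\in Y$ with $Np=\sigma q$ and $N^*q=\sigma p$. The vector $y=p-\langle q,p\rangle q$ is orthogonal to $q$, so $y=Nx$ with $\|x\|\le\|y\|/\eta_0$. The Cauchy–Schwarz inequality for $N+N^*$ gives

$$\|y\|^2=\langle p,(N+N^*)x\rangle-\langle Np,x\rangle\le(2\sqrt\tau+\tau)\|y\| .$$

Hence $\|y\|\le3\sqrt\tau$.

The singular value decomposition gives $\|\sigma N^{-1}-pq^*\|\le\tau$. So $\sigma N^{-1}$ lies within $4\sqrt\tau\le1/5$ of the normal operator $\langle q,p\rangle qq^*$, whose nonzero eigenvalue has modulus at least $0.9$. By the Bauer–Fike theorem and continuity of eigenvalues, $\sigma N^{-1}$ has an eigenvalue of modulus at least $1/2$.

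Then $N$ has an eigenvalue of modulus at most $2\sigma<1$, a contradiction. The lemma therefore holds with $\eta_*=\eta_0/400$. ∎
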